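\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
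\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Freezing of dense random heteropolymers]{A Parisi formula and the freezing transition for dense random heteropolymers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the random heteropolymer of Shakhnovich and Gutin, a Gaussian chain in a $d$-dimensional periodic box with independent Gaussian contact energies. The contact potential is smooth, nonnegative, positive definite and of finite range, and the excluded volume term is at least as strong as the self-overlap correction. As the volume and the density tend to infinity, in any order, the free energy converges to a Parisi formula whose one-body term is a directed polymer in dimension $d$. We prove that its minimizers depend on the dimension as follows. For $d=1$, replica symmetry is broken in infinitely many steps at every temperature. For $d\ge2$, there is a freezing transition at a positive and finite temperature. For $d\ge 3$, the overlap jumps at the transition: every Parisi measure has an atom at zero, followed by a gap. The random energy model is recovered when the range of the contacts then tends to zero. The main tool for the analysis of the formula is a heat kernel bound for directed polymers that holds at every strength of the disorder.
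\end{abstract}

\maketitle

\section{Introduction}

In \cite{chen}, H.-B.~Chen showed that a convex vector spin glass obeys the classical Parisi formula once half of the variance is subtracted from its Hamiltonian, and remarked that the method should be useful beyond product reference measures. We take up a model in which the reference measure is a random walk and this self-overlap correction is a physical interaction, namely excluded volume.

The model is the random heteropolymer with independent contact energies \cite{GO,SG1,SG2}, a basic model in the statistical mechanics of protein folding. Using replicas, Shakhnovich and Gutin predicted that a dense heteropolymer freezes in a way that depends on the dimension. Above dimension two, it should freeze abruptly into unrelated folds, as in the random energy model. Below dimension two, it should freeze gradually into a hierarchy of folds. We identify the free energy at high density and prove such a dichotomy.

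\subsection*{Setting and main results}

Fix $d\in\N$ and an even, nonnegative $u\in C_c^\infty(\R^d)$. The contact potential is $U=u*u$, normalized by $\int U^2=1$. We write $\hat U(k)=\int U(z)e^{-\ii k\cdot z}\d z\ge0$. For large $L$, we also view $U$ as a function on the torus $\T_L=\R^d/L\Z^d$.

A \textit{conformation} is a point $x=(x_1,\dots,x_N)\in\T_L^N$. Let $P_N$ be the law of the first $N$ steps of a random walk with standard Gaussian increments and uniform starting point $x_0$. The density is $\rho=N/L^d$. Given independent standard Gaussian variables $(g_{ij})$, we set
\begin{align*}
H_N(x)&=\frac1{\sqrt\rho}\sum_{i,j=1}^Ng_{ij}U(x_i-x_j),\\
Q(x,x')&=\frac1{\rho N}\sum_{i,j=1}^NU(x_i-x_j)U(x'_i-x'_j),
\end{align*}
so that $\E H_N(x)H_N(x')=NQ(x,x')$. The \textit{overlap} $Q$ measures the fraction of contacts that two conformations share. For $\beta>0$ and $\kappa\ge0$, the free energy is
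\begin{equation}\label{e.F}
F_{N,L}(\beta,\kappa)=\frac1N\E\log\int\exp\Big(\beta H_N(x)-\frac{\beta^2+\kappa}2NQ(x,x)\Big)\d P_N(x).
\end{equation}
The second term in the exponent is a pair repulsion with profile $U^2$. When $\kappa=0$, it is exactly the correction of \cite{chen}.

We next define the Parisi functional. Let $\lambda(\d k)=(2\pi)^{-d}\hat U(k)^2\d k$, which is a probability measure, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Let $\Pi$ be the set of measurable functions $(s,k)\mapsto\pi_s(k)$ from $[0,1)\times\R^d$ to $[0,1]$ that are even in $k$, and increasing and right-continuous in $s$. Throughout, ``increasing'' is meant in the weak sense. For $\pi\in\Pi$, set
\begin{equation}\label{e.c}
c^\pi_s(z)=2\beta^2\int\pi_s(k)\cos(k\cdot z)\,\lambda(\d k).
\end{equation}
Let $\fR$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$, and let $\gamma_n$ be the law of $n$ steps of the Gaussian walk in $\R^d$ started at $0$. If $\pi$ is a step function of $s$, we let $\pi_1$ be its last value, take independent centered Gaussian fields $\omega_1,\omega_2,\dots$ with $\E\omega_i(z,\alpha)\omega_i(z',\alpha')=c^\pi_{\alpha\wedge\alpha'}(z-z')$, and set
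\begin{equation*}
\psi_n(\pi)=\frac1n\E\log\iint\exp\Big(\sum_{i=1}^n\omega_i(x_i,\alpha)-\frac n2c^\pi_1(0)\Big)\d\gamma_n(x)\d\fR(\alpha).
\end{equation*}
This is the free energy of a directed polymer in a hierarchical environment. We show in Section~\ref{s.cascade} that $\psi_n$ extends to $\Pi$ by continuity, that $\psi=\lim_n\psi_n$ exists, and that the following minimum is attained:
\begin{equation*}
\sP(\pi)=\psi(\pi)+\frac{\beta^2}2\int_0^1\|\pi_s\|^2\d s,\qquad f(\beta)=\min_{\pi\in\Pi}\sP(\pi).
\end{equation*}

\begin{theorem}[Parisi formula]\label{t.parisi}
For every $d\ge1$, $\beta>0$ and $\kappa\ge0$,
\[
F_{N,L}(\beta,\kappa)\longrightarrow f(\beta)-\frac\kappa2\qquad\text{as }\min(L,\rho)\to\infty.
\]
\end{theorem}

In particular, one may take the thermodynamic limit at fixed density first. A \textit{Parisi measure} is the law of $\|\pi_s\|^2$, where $\pi$ minimizes $\sP$ and $s$ is uniform on $[0,1)$. The function $f$ is nonpositive and nonincreasing, and we set
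\[
\beta_c=\inf\{\beta>0:f(\beta)<0\}.
\]

\begin{theorem}[Freezing]\label{t.freeze}
If $\beta<\beta_c$, the only Parisi measure is $\delta_0$. If $\beta>\beta_c$, the support of every Parisi measure contains $0$ and at least one other point. Moreover:
\begin{enumerate}
\item If $d=1$, then $\beta_c=0$. For every $\beta>0$, no Parisi measure has an atom at $0$. In particular, every Parisi measure has infinite support.
\item If $d\ge2$, then $0<\beta_c<\infty$.
\item If $d\ge3$, there is $c>0$, depending only on $d$ and $U$, such that for every $\beta>0$, every Parisi measure $\zeta$ satisfies
\[
\zeta(\{0\})>0\qquad\text{and}\qquad\zeta\big((0,c\beta^{-8})\big)=0.
\]
\end{enumerate}
\end{theorem}

Thus, for $d\ge3$, the nonzero overlaps stay bounded away from $0$ as $\beta\downarrow\beta_c$. The next result says that a Parisi measure is the law of the overlap, up to a vanishing perturbation of the Hamiltonian.

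\begin{theorem}[Law of the overlap]\label{t.overlap}
Let $\zeta$ be a Parisi measure at $\beta$, let $\kappa\ge0$, and fix a sequence of pairs $(N,L)$ with $\min(L,\rho)\to\infty$. There are $\beta_N\to\beta$ and perturbations
\[
h_N(x)=\log\int\exp\Big(\sum_{i=1}^N\omega_i^N(x_i,\alpha)\Big)\d\fR(\alpha)
\]
with the following properties. Given $\fR$, the fields $\omega_i^N$ are i.i.d.\ centered Gaussian, stationary on $\T_L$ and independent of $H_N$, and their variance tends to $0$. If $\beta$ is replaced by $\beta_N$ and $h_N$ is added to the exponent in \eqref{e.F}, then the disorder-averaged law of the overlap of two independent Gibbs samples converges to $\zeta$.
\end{theorem}

Finally, we let the contacts be short compared with the bonds of the chain. This limit is taken after the one in Theorem~\ref{t.parisi}.

\begin{theorem}[Random energy model]\label{t.rem}
Let $d\ge1$ and $b>0$. Replace $U$ by $a^{-d/2}U(\cdot/a)$, and set $S=d\log(1/a)$ and $\beta=b\sqrt{2S}$. As $a\to0$, we have $f(\beta)/S\to-(b-1)_+^2$, and the Parisi measures converge weakly to
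\[
\min(1,b^{-1})\,\delta_0+(1-b^{-1})_+\,\delta_1 .
\]
\end{theorem}

\subsection*{Related works}

Bryngelson and Wolynes \cite{BW} proposed Derrida's random energy model \cite{derrida} as a description of protein energy landscapes. The microscopic model and the predictions above come from \cite{GO,SG1,SG2}; see \cite{PGT} for a review and \cite{MMM} for a cavity analysis of related lattice models. These works are not rigorous, and we know of no earlier proof of a free energy formula or of a freezing transition for this model.

The Parisi formula was proved by Guerra \cite{guerra} and Talagrand \cite{tal}, and for vector spins by Panchenko \cite{pan.vec}. We use the corrected version in \cite{chen,CM}. Non-convex vector models were recently solved in \cite{CHI}. These results concern independent spins of a fixed dimension. Here the spins $u(\cdot-x_i)$ form a Markov chain in $L^2(\T_L)$, and $L$ diverges. Parisi formulas for other systems of paths appear in \cite{MW}, for quantum spin glasses, and in \cite{BAK}, for elastic manifolds in a space of diverging dimension. Our high density limit is analogous to the Kac limit of \cite{FT}, but the dimension of space survives in the formula. Symmetric minimizers were obtained in \cite{BS,issa}, and our proof of Lemma~\ref{l.sym} adapts the differentiability arguments of \cite{chen.self,CI}.

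Theorem~\ref{t.freeze} parallels the theory of directed polymers, where weak disorder occurs for $d\ge3$ \cite{bolt} and does not occur for $d\le2$ \cite{CV,lacoin}. Note that $d=2$ falls on the other side for the heteropolymer, since $\beta_c>0$.

\subsection*{Comments on the proof and on its scope}

To rule out small overlaps at low temperature, we must show that a weak environment does not affect a polymer that is already localized by a strong one. The usual second moment argument relies on heat kernel bounds for the free walk, which is no longer the relevant measure. Proposition~\ref{p.heat} shows that the averaged law of the polymer satisfies the same on-diagonal bounds, at any number of times and at any strength of the disorder. Its proof combines two known facts. One is the shear invariance of the environment \cite{SVBO}. The other is that the disorder is log-concave conditionally on a Gibbs sample, which has been used in several recent works on spin glasses; see \cite{MMP} and the references there. We also use hypercontractivity to prove chaos, following \cite{chatterjee}.

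All our theorems concern the limit $\rho\to\infty$ and assume $\kappa\ge0$. We do not prove that the minimizer is unique, that it has exactly one step for $d\ge3$ and fixed $U$, or whether the overlap jumps when $d=2$.

\subsection*{Organization of the paper}

Section~\ref{s.cascade} collects facts on cascades and constructs $\psi$. The two bounds in Theorem~\ref{t.parisi} are proved in Sections~\ref{s.upper} and~\ref{s.lower}, and Theorem~\ref{t.overlap} at the end of Section~\ref{s.lower}. Section~\ref{s.heat} contains the heat kernel bound. We prove Theorem~\ref{t.freeze} in Section~\ref{s.min} and Theorem~\ref{t.rem} in Section~\ref{s.rem}.

\section{Cascades and the directed polymer}\label{s.cascade}

Let $\mu$ be a finite measure on a Polish space, with total mass $|\mu|$. A \textit{step path} of kernels is given by levels $0=m_0<\dots<m_{K+1}=1$ and by $\sC_s=\sC^{(l)}$ for $s\in[m_l,m_{l+1})$. Here $\sC^{(-1)}=0$, each $\sC^{(l)}-\sC^{(l-1)}$ is a bounded continuous covariance kernel, possibly zero, and $\sC_1=\sC^{(K)}$. If $\eta(x,\alpha)$ is centered Gaussian with covariance $\sC_{\alpha\wedge\alpha'}(x,x')$, we set
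\begin{equation}\label{e.Psi}
\Psi(\mu,\sC)=\E\log\iint\exp\big(\eta(x,\alpha)-\tfrac12\sC_1(x,x)\big)\d\mu(x)\d\fR(\alpha),
\end{equation}
and we denote the associated Gibbs measure by $\la\cdot\ra$.

We recall the recursive description of these objects; see \cite[Theorems~2.9 and~4.4]{pan} and \cite[Chapter~14]{tal.book}. Let $\eta_0,\dots,\eta_K$ be independent centered Gaussian fields with covariances $\sC^{(l)}-\sC^{(l-1)}$. Let $\eta=\sum_l\eta_l$, $\cF_l=\sigma(\eta_0,\dots,\eta_l)$ and $w_l=m_{l+1}-m_l$. Define
\begin{equation}\label{e.rec}
X_K=\log\int e^{\eta(x)-\frac12\sC_1(x,x)}\d\mu(x),\qquad X_{l-1}=\frac1{m_l}\log\E\big[e^{m_lX_l}\,\big|\,\cF_{l-1}\big].
\end{equation}
Then $\Psi(\mu,\sC)=\E X_0$. Let $\bP$ be the law of $(\eta_0,\dots,\eta_K,x)$ obtained by tilting each $\eta_l$, $l\ge1$, by $e^{m_l(X_l-X_{l-1})}$ and then sampling $x$ from the Gibbs measure. Its density with respect to the product of the Gaussian law and $\mu$ is
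\begin{equation}\label{e.density}
\exp\Big(\eta(x)-\tfrac12\sC_1(x,x)-\sum_{l=0}^Kw_lX_l\Big).
\end{equation}
We write $\bE$ for the expectation under $\bP$. A \textit{pair at level $l$} consists of two copies of $x$ that are conditionally independent given $\cF_l$ under $\bP$. Under $\E\la\cdot\ra$, the variable $\alpha\wedge\alpha'$ is uniform, and given that it lies in $[m_l,m_{l+1})$, the replicas $(x,x')$ form a pair at level $l$.

Given two step paths, let $\la\cdot\ra_r$ be the Gibbs measure for $(1-r)\sC+r\sC'$. Gaussian integration by parts gives
\begin{equation}\label{e.interp}
\frac{\d}{\d r}\Psi\big(\mu,(1-r)\sC+r\sC'\big)=-\frac12\E\big\la(\sC'-\sC)_{\alpha\wedge\alpha'}(x,x')\big\ra_r .
\end{equation}
As in \cite{chen}, the correction removes the diagonal terms. Hence
\begin{equation}\label{e.compare}
\Psi(\mu,\sC')\le\Psi(\mu,\sC)-\frac12\int_0^1\inf_{x,x'\in\operatorname{supp}\mu}(\sC'_s-\sC_s)(x,x')\,\d s .
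\end{equation}
In particular, $\Psi$ is $\frac12$-Lipschitz for the norm $\int_0^1\|\sC_s\|_\infty\d s$. We extend it by continuity to limits of step paths. The inequality \eqref{e.compare} and the next lemma pass to such limits.

\begin{lemma}\label{l.basic}
The following holds.
\begin{enumerate}
\item The map $\mu\mapsto\Psi(\mu,\sC)$ is increasing and concave. Moreover, $\Psi(a\mu,\sC)=\log a+\Psi(\mu,\sC)$ and $\Psi(\mu,\sC)\le\log|\mu|$.
\item For a product measure, with a kernel that is a sum of kernels on the factors, $\Psi$ is the sum of its values on the factors.
\item If $\sC_s=0$ for $s<m$, where $m\in(0,1)$, then $e^{m\Psi(\sum_j\mu_j,\sC)}\le\sum_je^{m\Psi(\mu_j,\sC)}$.
\item Let $|\mu|=1$ and let $\sC,\sC'$ be bounded by $A$. There is $C_A<\infty$ such that, for every set $E$,
\begin{gather*}
|\Psi(\mu,\sC)-\Psi(\mu,\sC')|\le C_A\int_0^1\|\sC_s-\sC'_s\|_{L^1(\mu\otimes\mu)}\d s,\\
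\Psi(\mu,\sC)-\Psi(\mu|_E,\sC)\le C_A\,\mu(E^c)/\mu(E).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{e.Psi} and part (2) from \eqref{e.rec}. For (3), let $X_l^j$ correspond to $\mu_j$. The inequality $e^{mX_l}\le\sum_je^{mX_l^j}$ holds for $l=K$ because $m\le1$. It passes from $l$ to $l-1$ by Minkowski's inequality in $L^{m_l/m}$ as long as $m_l\ge m$, and the remaining fields vanish.

For (4), Jensen's inequality bounds a normalized partition function from below by the exponential of a Gaussian variable with mean at least $-A/2$ and variance at most $A$. So, given $\fR$, the Gibbs density at a fixed point has moments bounded in terms of $A$. The first bound now follows from \eqref{e.interp}, and the second from $\log(1+t)\le t$.
\end{proof}

Let $c=(c_s)$ be a path of covariance functions on $\R^d$ with positive definite increments, such that $|c_s|+|\nabla c_s|\le A$. For a measure $\mu$ on $(\R^d)^n$, we write $\Psi(\mu,c)$ for the value at the kernel $\sum_{i\le n}c_s(x_i-x_i')$. This kernel is invariant under every translation of $(\R^d)^n$, and so is $\Psi(\cdot,c)$. We call this \textit{shear invariance}.

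Let $\sB_n$ be $\gamma_n$ conditioned on $x_n=0$, and let $\phi_n(c)=\Psi(\sB_n,c)$. Suppose that $\mu$ is obtained by drawing the positions at times $0=t_0<\dots<t_j=N$ from some finite measure and joining them by independent Gaussian bridges. Every bridge is a translate of some $\sB_n$. So Lemma~\ref{l.basic}(1) and~(2) give
\begin{equation}\label{e.pin1}
\Psi(\mu,c)\ge\log|\mu|+\sum_i\phi_{t_i-t_{i-1}}(c).
\end{equation}
In particular, $\phi_n$ is superadditive. If each of the chosen positions is confined to a cube of side $\delta$, then removing the linear interpolation of these positions from the paths changes the kernel by at most $\sqrt dA\delta N$. In that case, by \eqref{e.compare},
\begin{equation}\label{e.pin2}
\Psi(\mu,c)\le\log|\mu|+\sum_i\phi_{t_i-t_{i-1}}(c)+\sqrt dA\delta N .
\end{equation}

\begin{lemma}\label{l.blocks}
Let $\gamma$ be the law of $N$ steps of a Gaussian walk whose starting point has any law on $[0,L]^d$, where $L\ge1$. Let $n\le N$, let $r$ be the remainder of $N$ modulo $n$, and let $m,\delta\in(0,1)$. Then
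\[
-\frac{Ar}N\le\frac{\Psi(\gamma,c)}N-\frac{\phi_n(c)}n\le e(n,m,\delta)+\frac{Ar}N+\frac{d\log(2L/\delta)}{mN},
\]
where, for a constant $C_d$ depending only on $d$,
\[
e(n,m,\delta)=\int_0^mc_s(0)\d s+\sqrt dA\delta+\frac{(1-m)d\log(\sqrt n/\delta)+C_d\log(2/m)}{mn}.
\]
\end{lemma}

\begin{proof}
By \eqref{e.compare}, we may discard the last $r$ monomers at a cost $Ar/N$. The lower bound is then \eqref{e.pin1}. For the upper bound, replace $c_s$ by $0$ for $s<m$. This changes each of the two normalized free energies by at most $\frac12\int_0^mc_s(0)\d s$. Now decompose $\gamma$ according to the cubes of the grid $\delta\Z^d$ that contain $x_0,x_n,x_{2n},\dots$. There are at most $(2L/\delta)^d$ initial cubes. A sequence of cubes with indices $z_0,z_1,\dots\in\Z^d$ has probability at most $\prod_ip(z_i-z_{i-1})$, where
\[
p(z)=C(\delta/\sqrt n)^de^{-\delta^2|z|^2/(Cn)},\qquad\sum_zp(z)^m\le C'm^{-d/2}(\sqrt n/\delta)^{d(1-m)}.
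\]
We conclude by \eqref{e.pin2} and Lemma~\ref{l.basic}(3).
\end{proof}

For $c=c^\pi$ we can take $A=2\beta^2\int(1+|k|)\d\lambda$. We write $\phi_n(\pi)=\phi_n(c^\pi)$ and $\psi_n(\pi)=\Psi(\gamma_n,c^\pi)/n$. Taking $m=n^{-1/2}$ and $\delta=1/n$ in the lemma, we see that $\psi_n$ converges uniformly on $\Pi$. For all $n,m,\delta$, its limit satisfies
\begin{equation}\label{e.psi}
0\le\psi(\pi)-\phi_n(\pi)/n\le e(n,m,\delta).
\end{equation}
In particular, the difference is at most $\eps_n=Cn^{-1/2}\log n$ for $n\ge2$. By \eqref{e.compare}, $\psi_n$ and $\psi$ are $\beta^2$-Lipschitz in $L^1(\d s\otimes\lambda)$.

The set $\Pi$ is convex and weakly compact in $L^2(\d s\otimes\lambda)$. If $\pi^j\to\pi$ weakly, then for each $z$ the bounded increasing functions $s\mapsto c_s^{\pi^j}(0)\pm c_s^{\pi^j}(z)$ converge weakly, hence in $L^1$. By Lemma~\ref{l.basic}(4), $\psi_n$ is weakly continuous, and so is $\psi$. Therefore $\sP$ has a minimizer.

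The same definitions apply to bounded $\pi\ge0$. The Lipschitz bound and the inequality $t^2-1\ge2(t-1)$ give
\begin{equation}\label{e.trunc}
\sP(\min(\pi,1))\le\sP(\pi).
\end{equation}
If $\pi$ is a minimizer at $\beta$, we may thus use $(\beta/\beta')^2\pi$ as a trial path at $\beta'$. This leaves \eqref{e.c} unchanged, so
\begin{equation}\label{e.scale}
f(\beta')\le f(\beta)+\frac{\beta^2}2\Big(\frac{\beta^2}{\beta'^2}-1\Big)\int_0^1\|\pi_s\|^2\d s,\qquad\beta'>0.
\end{equation}

\section{Upper bound via Guerra's interpolation}\label{s.upper}

For $k,k'\in\frac{2\pi}L\Z^d$, set $\lambda_L(k)=L^{-d}\hat U(k)^2$ and $R(k,k')=\frac1N\sum_ie^{\ii(k\cdot x_i-k'\cdot x'_i)}$. For large $L$, $\lambda_L$ is a probability measure. We write $\|\cdot\|_L$ for the norm of $L^2(\lambda_L)$. Expanding $U$ in a Fourier series, we get
\[
Q(x,x')=L^{-d}\sum_{k,k'}\hat U(k)\hat U(k')|R(k,k')|^2 .
\]
Since $U^2$ is positive definite with integral $1$, we also have $Q(x,x)\ge1$.

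\begin{proposition}\label{p.upper}
As $\min(L,\rho)\to\infty$, we have $\limsup F_{N,L}(\beta,\kappa)\le f(\beta)-\kappa/2$.
\end{proposition}

\begin{proof}
Let $\pi\in\Pi$ be a step path that is continuous in $k$. Such paths are dense in $\Pi$. Define $c^L$ by \eqref{e.c} with $\lambda_L$ in place of $\lambda$, and set
\begin{equation}\label{e.Delta}
\begin{split}
\Delta_s(x,x')&=L^{-d}\sum_{k,k'}\hat U(k)\hat U(k')\big|R(k,k')-\pi_s(k)\one_{k=k'}\big|^2\\
&\ge\big(\sqrt{Q(x,x')}-\|\pi_s\|_L\big)^2 .
\end{split}
\end{equation}
Then $\beta^2NQ(x,x')-\sum_ic_s^L(x_i-x_i')=\beta^2N(\Delta_s(x,x')-\|\pi_s\|_L^2)$. Let $\mu=e^{-\kappa NQ(x,x)/2}P_N$. The quantity $NF_{N,L}$ is the value of $\Psi(\mu,\cdot)$ at the constant path $\beta^2NQ$. We apply \eqref{e.interp} and use $\mu\le e^{-\kappa N/2}P_N$ to get
\[
F_{N,L}+\frac\kappa2+\frac{\beta^2}2\int_0^1\E\la\Delta_{\alpha\wedge\alpha'}\ra_r\d r\le\frac{\Psi(P_N,c^L)}N+\frac{\beta^2}2\int_0^1\|\pi_s\|_L^2\d s .
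\]
We view $c^L$ as a periodic function on $\R^d$. It is bounded and Lipschitz uniformly in $L$, and it converges pointwise to $c^\pi$. By Lemma~\ref{l.basic}(4), $\phi_n(c^L)\to\phi_n(\pi)\le n\psi(\pi)$. Lemma~\ref{l.blocks} then gives $\limsup\Psi(P_N,c^L)/N\le\psi(\pi)+C\eps_n$ for every $n\ge2$. Hence
\begin{equation}\label{e.sumrule}
\limsup\Big(F_{N,L}+\frac\kappa2+\frac{\beta^2}2\int_0^1\E\la\Delta_{\alpha\wedge\alpha'}\ra_r\d r\Big)\le\sP(\pi).
\end{equation}
The result follows since $\Delta\ge0$.
\end{proof}

\section{Lower bound via a vector spin glass}\label{s.lower}

We cut the chain into independent pieces and confine them to small boxes. The pieces in one box form a vector spin glass, to which the following result applies.

Let $V$ be a finite-dimensional Euclidean space and let $P$ be a compactly supported finite measure on $V^{n_1}$. We regard $\tau\in(V^{n_1})^M$ as a list of $N_0=Mn_1$ vectors, and we set $R(\tau,\tau')=N_0^{-1}\sum_i\tau_i\tau_i'^\intercal$. Matrices carry the Frobenius inner product. Let $\mathcal Q$ be the set of bounded increasing paths of positive semi-definite operators on $V$. For $q\in\mathcal Q$, let $\chi(q)=n_1^{-1}\Psi\big(P,\sum_{i\le n_1}\tau_i\cdot q_s\tau_i'\big)$.

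\begin{theorem}[{\cite[Theorems~1.1 and~6.1]{chen}, \cite[Proposition~8.1]{CM}}]\label{t.chen}
For $t>0$ and $q\in\mathcal Q$, the limit
\[
G(q)=\lim_{M\to\infty}N_0^{-1}\Psi\big(P^{\otimes M},N_0(t|R|^2+q_s\cdot R)\big)
\]
exists and equals $\inf_{p\in\mathcal Q}\big\{\chi(q+2tp)+\frac t2\int_0^1|p_s|^2\d s\big\}$.
\end{theorem}

In the notation of \cite{chen}, after normalizing $P$ and rescaling the spins, this is the case of the convex function $\xi(A)=tn_1^{-1}|\sum_iA_{ii}|^2$. Here $A_{ii}$ are the diagonal blocks of an operator $A$ on $V^{n_1}$.

\begin{lemma}\label{l.sym}
Let $|P|=1$. Let $\Gamma$ be a finite group of orthogonal maps of $V$, each of which preserves $P$ up to a permutation of the $n_1$ coordinates. Call an operator invariant if it commutes with $\Gamma$.
\begin{enumerate}
\item The infimum giving $G(0)$ can be restricted to step paths of invariant operators.
\item For $q=0$, the self-overlap $R(\tau,\tau)$ converges in probability under $\E\la\cdot\ra$ to a deterministic invariant operator.
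\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $j\in\N$. For symmetric operators $B=(B_0,\dots,B_{j-1})$, let
\[
q_s^B=\sum_{l<j}\one_{s\ge l/j}\,(j^{-1}I+B_l)^2 .
\]
The Gaussian field associated with $q^B$ can be realized as an affine function of $B$, and its correction is quadratic in $B$. So $B\mapsto G(q^B)+C|B|^2$ is convex for some $C$. This function is also invariant under conjugation by $\Gamma$. Therefore $G(q^B)+C|B|^2\ge G(q^0)$ whenever the $\Gamma$-average of $B$ is zero.

Let $p$ be optimal for $G(q^0)$ up to an error $\delta\le1$. Since $\chi$ is Lipschitz in $L^1$ and $G\le0$, we have $\int|p_s|^2\d s\le C$, uniformly in $j$. By \eqref{e.compare} and Lemma~\ref{l.basic}(2),
\[
G(q^B)\le\chi(q^0+2tp)+\frac1{8t}\int_0^1|2tp_s+q^0_s-q_s^B|^2\d s .
\]
Expanding the square, we find that for $|B|\le1$ with zero average,
\[
\frac1j\sum_{l<j}B_l\cdot\int_{l/j}^1p_s\d s\le\delta+C_j|B|^2 .
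\]
So each of these integrals is within $C_j\sqrt\delta$ of an invariant operator.

Let $\bar p$ be obtained by averaging $p$ over the intervals $[l/j,(l+1)/j)$, and let $\tilde p$ be the $\Gamma$-average of $\bar p$. We have just shown that $|\bar p-\tilde p|\le C_j\sqrt\delta$. Since $p$ is increasing, $\int|p-\bar p|\le3\int_{1-1/j}^1\tr p\le Cj^{-1/2}$. Finally, $\int|\tilde p|^2\le\int|p|^2$ and $|q^0|\le C/j$. Hence $\tilde p$ is optimal for $G(0)$ up to $Cj^{-1/2}+C_j\sqrt\delta$. Let $\delta\to0$ and then $j\to\infty$.

(2) For a symmetric operator $y$, tilt $P$ by $\exp(\sum_i\tau_i\cdot y\tau_i)$ and call the resulting limit free energy $g(y)$. The function $g$ is convex and $\Gamma$-invariant. By Theorem~\ref{t.chen}, it is an infimum of functions whose Hessians are uniformly bounded, being covariances of bounded variables. So $g$ is differentiable, and $\nabla g(0)$ is invariant. Gaussian concentration of the free energy and the exponential Markov inequality give $R(\tau,\tau)\to\nabla g(0)$.
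\end{proof}

\begin{proposition}\label{p.lower}
As $\min(L,\rho)\to\infty$, we have $\liminf F_{N,L}(\beta,\kappa)\ge f(\beta)-\kappa/2$.
\end{proposition}

\begin{proof}
Fix $n\ge2$. Fix $r$ such that $\{\max_i|x_i|\le r\}$ has $\sB_n$-probability at least $\frac12$, and let $\sB_n^r$ be $\sB_n$ conditioned on this event. Let $U$ be supported in $[-r_0,r_0]^d$. Fix a large $\ell$, and set $\ell'=\ell+2r+2r_0+2$ and $\theta=(\ell'/\ell)^d$. Two more parameters, $\cK$ and $J$, will be chosen in terms of $\ell$. Below, $o(1)$ refers to $\min(L,\rho)\to\infty$ with all these parameters fixed.

\textit{Step 1: cutting the chain.} A \textit{piece} rooted at $a\in\R^d$ consists of the $n+1$ points
\[
a+B_i+(1-i/n)v+(i/n)v',\qquad0\le i\le n .
\]
Here $B_0=0$, $(B_i)_{i\ge1}$ has law $\sB_n^r$, and $v,v'$ are uniform in $[0,1]^d$, all independent. Let $\Gamma=\frac\ell J\{0,\dots,J-1\}^d$ and $n_1=J^d(n+1)$.

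The torus contains $D=\lfloor L/\ell'\rfloor^d$ disjoint boxes of side $\ell'$. We place a translate of $\Gamma$ in the middle of each, so that pieces rooted in different boxes do not interact. Let $M=\lfloor N/(Dn_1)\rfloor$ and $N_0=Mn_1$. Then $M\to\infty$, $DN_0/N\to1$ and $N_0/\rho\to\theta\ell^d$.

Define a law $\tilde P$ on conformations as follows. The chain visits the boxes so that consecutive boxes are adjacent. In each box it visits the roots in a fixed order, and it forms $M$ independent pieces at each root. The leftover monomers, at most $n_1$ per box, are independent and uniform in a unit cube in the middle of their box.

Suppose that the preceding monomer lies in $a+[0,1]^d$. Then the law of the next $n+1$ steps of the walk dominates $C^{-1}n^{-d/2}$ times the law of a piece rooted at $a$, where $C$ depends only on $d$. There are $O(D)=o(N)$ changes of root and leftover monomers, and each costs a fixed factor. The first monomer costs $L^{-d}$. Hence
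\begin{equation}\label{e.dom}
P_N\ge\exp\big(-N(Cn^{-1}\log n+o(1))\big)\tilde P .
\end{equation}

\textit{Step 2: passing to a small torus.} Let $\cK$ be a finite symmetric set of frequencies $k\in\frac{2\pi}\ell\Z^d$ with $\hat U(k)>0$. Let $V\subset L^2(\T_\ell)$ be the space of real trigonometric polynomials with these frequencies, and let $\tau(z)$ be the projection of $u(\cdot-z)$ onto $V$. As $\cK$ increases, $\tau(z)\cdot\tau(z')$ converges uniformly to the $\ell$-periodization of $U$ at $z-z'$. This periodization dominates $U$ because $U\ge0$. The leftover monomers contribute $O(N/\rho)$ to $NQ$. So we can fix $\cK$ such that, on the support of $\tilde P$,
\[
NQ(x,x')\le\sum_{\text{boxes}}N_0\theta\ell^d|R|^2+\frac N\ell+o(N).
\]
In each box, $R$ denotes the overlap of the vectors $\tau(x_i)$ and $\tau(x_i')$.

We identify $\Gamma$ with a group of translations of $\T_\ell$. We fix $J$ so large that the frequencies in $\cK$ define distinct characters of $\Gamma$. Then invariant operators on $V$ are diagonal in the Fourier basis. Let $P$ be the law of the vectors $\tau(x_i)$ for $J^d$ independent pieces, one at each root. It satisfies the hypothesis of Lemma~\ref{l.sym}.

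The diagonal Fourier entries of $R(\tau,\tau)$ always equal $\ell^{-d}\hat U(k)$. So Lemma~\ref{l.sym}(2) gives $\ell^d\E\la|R(\tau,\tau)|^2\ra\to\lambda_\ell(\cK)\le1$. We now use \eqref{e.dom}, \eqref{e.compare} and Lemma~\ref{l.basic}(2), and we treat the term with $\kappa$ by Jensen's inequality. With $t=\beta^2\theta\ell^d$, we obtain
\begin{equation}\label{e.toG}
\liminf F_{N,L}\ge G(0)-\frac{\kappa\theta}2-\frac{\beta^2+\kappa}{2\ell}-\frac{C\log n}n .
\end{equation}

\textit{Step 3: returning to $\R^d$.} Let $p$ be an invariant step path. Write its Fourier entries as $\ell^{-d}\hat U(k)\tilde\pi_s(k)$, and set $\tilde\pi=0$ outside $\cK$. Then $\tilde\pi$ is nonnegative, even in $k$ and increasing in $s$. Moreover, $t|p_s|^2=\theta\beta^2\|\tilde\pi_s\|_\ell^2$ and
\[
2t\,\tau(z)\cdot p_s\tau(z')=\tilde c_s(z-z'),\qquad\tilde c_s(z)=2\theta\beta^2\sum_k\lambda_\ell(k)\tilde\pi_s(k)\cos(k\cdot z).
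\]
As in \eqref{e.trunc}, we may assume that $\tilde\pi\le1$. We drop the first monomer of each piece and condition on $v,v'$. Concavity and shear invariance give
\[
(n+1)\chi(2tp)\ge\Psi(\sB_n^r,\tilde c)-\theta\beta^2 .
\]
Let $\pi\in\Pi$ be equal to $\tilde\pi(k)$ on the cube of side $2\pi/\ell$ centered at $k$. Since $\hat U$ is a Schwartz function, as $\ell\to\infty$ we have $\tilde c-c^\pi\to0$ on compact sets and $\theta\|\tilde\pi_s\|_\ell^2-\|\pi_s\|^2\to0$, uniformly in $s$ and $\tilde\pi$. By Lemma~\ref{l.basic}(4), $\Psi(\sB_n^r,c^\pi)$ is at least $\phi_n(\pi)$ minus a term that vanishes as $r\to\infty$, uniformly in $\pi$. Finally, $\phi_n(\pi)\ge n(\psi(\pi)-\eps_n)$.

We insert these bounds and Lemma~\ref{l.sym}(1) into \eqref{e.toG}. The result follows by sending $\ell$, then $r$, then $n$ to infinity.
\end{proof}

Propositions~\ref{p.upper} and~\ref{p.lower} prove Theorem~\ref{t.parisi}.

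\begin{proof}[Proof of Theorem~\ref{t.overlap}]
Let $\pi$ be a minimizer with Parisi measure $\zeta$. Let $\pi^j\to\pi$ in $L^2(\d s\otimes\lambda)$, where $\pi^j$ are step paths that are continuous in $k$. Let $j=j(N,L)$ tend to infinity slowly enough. Then the law of $\|\pi_s^j\|_L^2$ tends to $\zeta$. Also, by \eqref{e.sumrule} and Proposition~\ref{p.lower}, the interpolation for $\pi^j$ satisfies $\int_0^1\E\la\Delta_{\alpha\wedge\alpha'}\ra_r\d r\to0$. So there are $r_N\to1$ with $\E\la\Delta_{\alpha\wedge\alpha'}\ra_{r_N}\to0$. Since $\alpha\wedge\alpha'$ is uniform, \eqref{e.Delta} shows that the law of $Q$ under $\E\la\cdot\ra_{r_N}$ tends to $\zeta$. The $x$-marginal of $\la\cdot\ra_{r_N}$ has the required form, with $\beta_N=\sqrt{r_N}\beta$ and fields of covariance $(1-r_N)c^L$.
\end{proof}

\section{A heat kernel bound via log-concavity}\label{s.heat}

Fix $n$ and a step path $\pi\in\Pi$. From now on, $\bP$ refers to $\mu=\gamma_n$ and to the kernel $\sC_s(x,x')=\sum_ic_s^\pi(x_i-x_i')$. We write $\pi^{(l)}$ and $c^{(l)}$ for the values at level $l$.

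We use Pr\'ekopa's theorem \cite{prekopa} for an infinite sequence $g$ of independent standard Gaussian variables: if $G(g,a)$ is jointly convex, and $G$ and $e^{-G}$ are integrable in $g$, then $\E e^{-G(g,a)}$ is log-concave in $a$. This follows from the finite-dimensional case applied to $G_j=\E[G\,|\,g_1,\dots,g_j]$, because $e^{-G_j}\le\E[e^{-G}\,|\,g_1,\dots,g_j]$ is uniformly integrable.

\begin{proposition}\label{p.heat}
Let $\nu$ be the law of $x$ under $\bP$. For all $0=t_0<t_1<\dots<t_j\le n$, the vector $(x_{t_1},\dots,x_{t_j})$ has under $\nu$ a density bounded by $\prod_{i=1}^j(t_i-t_{i-1})^{-d/2}$.
\end{proposition}

\begin{proof}
We use the increments $y=(x_i-x_{i-1})_{i\le n}\in\R^{nd}$ as coordinates. Then $\gamma_n$ is the standard Gaussian measure and each $\eta_l$ is a stationary field on $\R^{nd}$. Let $\sigma^2$ be the variance of $\eta$. We also write $\nu$ for the density of $y$.

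\textit{Step 1: $\nu$ is log-concave.} Let $Y_l(\eta;a)$ be given by the recursion \eqref{e.rec} started from
\[
Y_K(\eta;a)=\log\int e^{\eta(v)-\sigma^2/2+a\cdot v}\d\gamma_n(v).
\]
By H\"older's inequality, $Y_l$ is jointly convex in $(\eta_0,\dots,\eta_l,a)$. Let $\eta_l^y=\eta_l(\cdot+y)$, which has the same law as $\eta_l$. A change of variables gives $X_K=Y_K(\eta^y;-y)-|y|^2/2$. By stationarity, the same identity holds for every $l$. We insert it into \eqref{e.density}. Since $\sum_lw_l=1$, the Gaussian density of $y$ cancels, and
\begin{equation}\label{e.nu}
\nu(y)=(2\pi)^{-nd/2}\,\E\exp\Big(\eta(0)-\frac{\sigma^2}2-\sum_lw_lY_l(\eta;-y)\Big).
\end{equation}
So $\nu$ is log-concave by Pr\'ekopa's theorem.

\textit{Step 2: the Fisher information of $\nu$.} By Jensen's inequality, $Y_l$ is bounded below by a Gaussian variable that does not depend on $a$. By convexity, $\nabla_aY_l$ has all moments, locally uniformly in $a$. So we can differentiate \eqref{e.nu} under the expectation. Let $M_l=\bE[y\,|\,\cF_l]$. Differentiating the recursion gives $\nabla_aY_l(\eta^y;-y)=M_l-y$. Hence
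\[
\nabla\log\nu(y)=-\bE[W\,|\,y],\qquad W=\sum_lw_l(y-M_l).
\]
The density $\nu$ is bounded by a multiple of the Gaussian density, so all moments are finite. For a unit vector $e$, integration by parts gives $\bE[(e\cdot W)(e\cdot y)]=1$. By Jensen's inequality and the orthogonality of $y-M_l$ and $M_l$,
\[
\bE(e\cdot W)^2\le\sum_lw_l\,\bE\big(e\cdot(y-M_l)\big)^2=\bE[(e\cdot W)(e\cdot y)]=1 .
\]
So the Fisher information matrix of $\nu$ is at most the identity.

\textit{Step 3.} The vector $\big((x_{t_i}-x_{t_{i-1}})/\sqrt{t_i-t_{i-1}}\big)_{i\le j}$ is an orthogonal projection of $y$ onto $\R^p$, where $p=jd$. Its density $\nu'$ is log-concave. Its score is a conditional expectation of the projected score of $\nu$, so its Fisher information is at most $p$. Stam's inequality \cite{stam} shows that its entropy satisfies $h\ge\frac p2\log(2\pi e)$. A log-concave density on $\R^p$ satisfies $\|\nu'\|_\infty\le e^{p-h}$; see \cite{BM}. Thus $\|\nu'\|_\infty\le(e/2\pi)^{p/2}\le1$, and we conclude by rescaling.
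\end{proof}

By H\"older's inequality, for $w\ge0$, $r\ge1$ and arbitrary points $z_i$, the proposition gives
\begin{equation}\label{e.holder}
\int\prod_{i\le j}w(x_{t_i}-z_i)\,\d\nu\le\prod_{i\le j}\|w\|_{L^r}(t_i-t_{i-1})^{-d/(2r)} .
\end{equation}
We convert such bounds into exponential moments in the standard way.

\begin{lemma}\label{l.count}
Let $W_1,\dots,W_n\ge0$ satisfy $\E\prod_{i\le j}W_{t_i}\le\prod_{i\le j}\eps(t_i-t_{i-1})^{-\varsigma}$ for all $0=t_0<\dots<t_j\le n$. If $\varsigma\in(0,1)$, then
\[
\E\prod_{t\le n}(1+W_t)\le2\exp\big(C_\varsigma\,\eps^{1/(1-\varsigma)}n\big).
\]
If $\varsigma>1$ and $\eps$ is small enough in terms of $\varsigma$, the left side is at most $2$.
\end{lemma}

\begin{proof}
Expand the product. For every $a\ge0$, its expectation is at most $e^{an}\sum_{j\ge0}\big(\eps\sum_{t\ge1}t^{-\varsigma}e^{-at}\big)^j$. Choose $a$ so that the expression in parentheses is at most $\frac12$.
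\end{proof}

\section{Structure of the minimizers}\label{s.min}

For $\pi\in\Pi$, the Cauchy--Schwarz inequality and Plancherel's identity give
\begin{equation}\label{e.cbounds}
\|c_s^\pi\|_{L^\infty}\le2\beta^2\|\pi_s\|,\qquad\|c_s^\pi\|_{L^2}\le2\beta^2\hat U(0)\|\pi_s\|.
\end{equation}

\subsection*{Critical points}

Let $\Pi_n$ be the set of paths in $\Pi$ that are constant on the intervals $[l/n,(l+1)/n)$. Let $\sP_n$ be $\sP$ with $\psi_n$ in place of $\psi$. For $\pi\in\Pi_n$, define $p=p(\pi)$ by
\[
p^{(l)}(k)=\frac1n\sum_{i\le n}\bE\big|\bE[e^{\ii k\cdot x_i}\,|\,\cF_l]\big|^2 .
\]
Then $p\in\Pi_n$. Each $p^{(l)}$ is the characteristic function of $x_i-x_i'$, for a pair at level $l$ and a uniform index $i$. By \eqref{e.interp}, the derivative of $\psi_n$ at $\pi$ in the direction of $\pi'\in\Pi_n$ is $-\beta^2\iint(\pi'-\pi)p\,\d\lambda\,\d s$.

\begin{lemma}\label{l.crit}
Every minimizer of $\sP_n$ over $\Pi_n$ satisfies $p(\pi)=\pi$. Every minimizer of $\sP$ satisfies $\|c_s^\pi\|_{L^1}\le2\beta^2\hat U(0)^2$ for all $s$.
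\end{lemma}

\begin{proof}
The derivative of $\sP_n$ at $\pi$ in the direction of $p(\pi)$ is $-\beta^2\iint(p-\pi)^2$. This gives the first claim.

Let $\pi$ minimize $\sP$, and take $\bar\pi^n\in\Pi_n$ converging to $\pi$ in $L^2$. Let $\pi^n$ minimize $\sP_n(\cdot)+\frac{\beta^2}2\iint(\cdot-\bar\pi^n)^2$ over $\Pi_n$. Since $\sP_n\to\sP$ uniformly, we have $\pi^n\to\pi$ in $L^2$. The argument above gives $2\pi^n=p(\pi^n)+\bar\pi^n$, so $p(\pi^n)\to\pi$. If $p_s$ is the characteristic function of a symmetric probability measure $\varrho$, then $c_s^p=2\beta^2U*U*\varrho$, whose $L^1$ norm is $2\beta^2\hat U(0)^2$. Fatou's lemma gives the second claim for almost every $s$, and then for every $s$ by right-continuity.
\end{proof}

\subsection*{Removing the lowest levels}

For $m\in(0,1)$, let $T_m\pi=\pi\one_{s\ge m}$. A minimizer satisfies
\begin{equation}\label{e.lift}
\frac{\beta^2}2\int_0^m\|\pi_s\|^2\d s\le\psi(T_m\pi)-\psi(\pi).
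\end{equation}
We prove two bounds on the right side. In both proofs, we may assume that $\pi$ is a step path with $m=m_{l+1}$ for some $l$. Indeed, we can sample $\pi$ along a fine grid containing $m$, and our bounds do not depend on the grid.

The variable $X=X_l$ depends on $\eta_0,\dots,\eta_l$ only through their sum. We write this sum as $g\cdot v(x)$, where $g$ is a standard Gaussian sequence and $v(x)\cdot v(x')=\sC^{(l)}(x,x')$. Then $X$ is a convex function of $g$ with $|\nabla X|^2\le2\beta^2n$, and
\begin{equation}\label{e.X}
n\psi_n(T_m\pi)=\frac1m\log\E e^{mX},\qquad n\psi_n(\pi)\ge\E X .
\end{equation}

\begin{proposition}\label{p.chaos}
For every $d\ge1$ and $\beta>0$, we have $\sup_{\pi\in\Pi}\big(\psi(T_m\pi)-\psi(\pi)\big)=o(m)$ as $m\to0$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $\pi^t$ be equal to $t\pi^{(l)}$ on $[0,m)$ and to $\pi$ on $[m,1)$. Then $\pi^0=T_m\pi$ and $n\psi_n(\pi^1)=\E X$. By \eqref{e.interp} and \eqref{e.X},
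\begin{equation}\label{e.chaos}
\psi_n(T_m\pi)-\psi_n(\pi)\le\frac m2\int_0^1\frac1n\sum_{i\le n}\bE^t\,c^{(l)}(x_i-x_i')\,\d t ,
\end{equation}
where $(x,x')$ is a pair at level $0$ for $\pi^t$.

This pair can be generated as follows. Let $g^0,g^1,g^2$ be independent copies of $g$. Given $g^0$, tilt each of $g^1,g^2$ by $e^{mX}$ evaluated at $\bar g^j=\sqrt tg^0+\sqrt{1-t}g^j$. Then sample $x$ from $\mathsf G(\bar g^1)$ and $x'$ from $\mathsf G(\bar g^2)$, where $\mathsf G(g)$ is the conditional law of the path given $\cF_l$ for $\pi$. Let $\bP^\circ$ be the law obtained without the two tilts. By the Gaussian logarithmic Sobolev inequality, the relative entropy of $\bP^t$ with respect to $\bP^\circ$ is at most $2\beta^2m^2n$.

Fix $t<1$ and $z\in\Z^d$. Let $A_i$ be the event $\lfloor x_i\rfloor-\lfloor x_i'\rfloor=z$, with integer parts taken coordinatewise. Fix times $t_1<\dots<t_j$. For $a\in(\Z^d)^j$, let $G_a(g)$ be the $\mathsf G(g)$-probability that $\lfloor x_{t_i}\rfloor=a_i$ for all $i$. Then $\sum_aG_a=1$. Proposition~\ref{p.heat}, applied to $\pi^1$, gives $\E G_a\le\prod_i(t_i-t_{i-1})^{-d/2}$.

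Under $\bP^\circ$, the sequences $\bar g^1$ and $\bar g^2$ have correlation $t$. Write $a+z$ for $(a_i+z)_i$. Hypercontractivity, the bound $G_a\le1$ and the Cauchy--Schwarz inequality give
\begin{align*}
\bP^\circ(A_{t_1}\cap\dots\cap A_{t_j})&\le\sum_a\|G_{a+z}\|_{L^{1+t}}\|G_a\|_{L^{1+t}}\\
&\le\sum_a(\E G_a)^{\frac2{1+t}}\le\prod_i(t_i-t_{i-1})^{-\varsigma},
\end{align*}
where $\varsigma=(1-t)/4$. We apply Lemma~\ref{l.count} to $W_i=(e^m-1)\one_{A_i}$, and then the entropy inequality, to get
\[
\frac1n\sum_i\bP^t(A_i)\le2\beta^2m+C_\varsigma m^{\frac\varsigma{1-\varsigma}}+\frac{\log2}{mn}.
\]

The functions $c^{(l)}$ are uniformly Lipschitz and uniformly bounded in $L^2$. So, for each $\delta>0$, the number of $z$ such that $|c^{(l)}|$ exceeds $\delta$ somewhere on $z+[-1,1]^d$ is bounded independently of $\pi$. Therefore, for each $t<1$, the integrand in \eqref{e.chaos} tends to $0$ as $n\to\infty$ and then $m\to0$, uniformly in $\pi$. It is bounded by $2\beta^2$, and we conclude by dominated convergence.
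\end{proof}

The next result is a weak disorder estimate for the levels below $m$. It makes no assumption on the levels above $m$.

\begin{proposition}\label{p.weak}
Let $d\ge3$. There is $\eps_0>0$ such that, if $\|c_s^\pi\|_{L^{4/3}}+\|c_s^\pi\|_{L^\infty}\le\eps_0$ for all $s<m$, then $\psi(T_m\pi)\le\psi(\pi)$.
\end{proposition}

\begin{proof}
Let $I(t)$ be the relative entropy, with respect to the Gaussian law, of the law of $g$ tilted by $e^{tX}$. By \eqref{e.X},
\[
n\psi_n(T_m\pi)-n\psi_n(\pi)\le\int_0^mt^{-2}I(t)\,\d t .
\]
The function $I$ is increasing, and $I(t)\le\beta^2nt^2$ by the logarithmic Sobolev inequality. It suffices to show that $I(m)\le\log2$, for then the integral is $O(\sqrt n)$.

Let $\bP$ and $\nu$ now correspond to $T_m\pi$, where we keep $g$ as part of the field at level $l+1$. Under $\bP$, the law of $g$ is its tilt by $e^{mX}$. By \eqref{e.density}, the conditional law of the fields given $x$ has a density proportional to
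\[
\exp\Big(\eta(x)-\sum_{j>l}w_jX_j\Big)
\]
with respect to the Gaussian law. This density is log-concave. We have $\nabla_gX_j=\bE[v(x)\,|\,\cF_j]$, so Gaussian integration by parts gives
\begin{equation}\label{e.h}
h(x):=\bE[g\,|\,x]=v(x)-\sum_{j>l}w_j\bE[v(x^j)\,|\,x].
\end{equation}
Here $(x,x^j)$ is a pair at level $j$. In particular, each $x^j$ has law $\nu$.

Harg\'e's inequality \cite{harge} states the following. If a probability measure has mean $h$ and a log-concave density with respect to the standard Gaussian law, then its integral of a convex function $X$ is at most $\E X(g+h)$. We apply it to $\E[X\,|\,g_1,\dots,g_p]$ and to the conditional law of these coordinates given $x$, as Pr\'ekopa's theorem allows. The densities involved are square integrable, so we can let $p\to\infty$. We obtain $\bE[X\,|\,x]\le\E X(g+h(x))$.

Let $\bar\bP$ be the law of $g+h(x)$, where $g$ is standard Gaussian and $x$ is an independent sample from $\nu$. By the entropy inequality,
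\[
I(m)=m\bE X-\log\E e^{mX}\le m\int X\,\d\bar\bP-\log\E e^{mX}
\]
is at most the relative entropy of $\bar\bP$. That entropy is at most the logarithm of the second moment of the density of $\bar\bP$. So
\[
I(m)\le\log\iint e^{h(x)\cdot h(x')}\d\nu(x)\d\nu(x').
\]
By \eqref{e.h}, $h(x)\cdot h(x')$ is a conditional expectation of a linear combination of values of $\sC^{(l)}$. Each value is taken at two independent paths with law $\nu$, and the absolute values of the coefficients sum to at most $4$. Jensen's inequality gives
\[
e^{I(m)}\le\iint\exp\Big(4\sum_i|c^{(l)}(x_i-x_i')|\Big)\d\nu(x)\d\nu(x').
\]
Fix $x'$ and use \eqref{e.holder} with $w=e^{4|c^{(l)}|}-1$ and $r=4/3$. Since $3d/8\ge9/8$, Lemma~\ref{l.count} bounds the right side by $2$ if $\eps_0$ is small.
\end{proof}

\subsection*{High temperature}

\begin{proposition}\label{p.high}
If $d\ge2$, then $f(\beta)=0$ for all small $\beta$.
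\end{proposition}

\begin{proof}
Let $\beta\le1$ and let $\pi$ minimize $\sP_n$ over $\Pi_n$. Write $\sC$ for its top kernel $\sC^{(K)}$, and set
\[
A(t)=-n\psi_n(t\pi),\qquad\Lambda=\log\iint e^{2\sC(x,x')}\d\gamma_n(x)\d\gamma_n(x')\ge0 .
\]
Let $B(t)=\bE\,\sC(x,x')\ge0$, where $(x,x')$ is a pair at the top level for $t\pi$. Since $\pi$ and $p(t\pi)$ are increasing, $A'(t)\le B(t)/2$.

By \eqref{e.density}, the joint law of the fields and this pair has density
\[
\exp\Big(\eta(x)+\eta(x')-t\sC(x,x)-X_K-\sum_lw_lX_l\Big)
\]
with respect to the product of the Gaussian law and $\gamma_n^{\otimes2}$. We compare it with the density $\exp(\eta(x)+\eta(x')-t\sC(x,x)-t\sC(x,x'))$, under which $(x,x')$ has law $\gamma_n^{\otimes2}$. The sequence $(X_l)$ is a submartingale under $\bP$, so $\bE X_l\ge-A(t)$. Thus the relative entropy of the first law with respect to the second is at most $tB(t)+2A(t)$.

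The entropy inequality for the function $2\sC$ gives $B(t)\le2A(t)+\Lambda$ for $t\le1$. By Gr\"onwall's lemma, $A(1)\le\Lambda$ and hence $B(1)\le3\Lambda$. Lemma~\ref{l.crit} gives $B(1)=2\beta^2n\|\pi^{(K)}\|^2$. To bound $\Lambda$, we use \eqref{e.cbounds}, \eqref{e.holder} for $\gamma_n$ with $r=2$, and Lemma~\ref{l.count} with $\varsigma=\frac12\le\frac d4$. We obtain
\[
2\beta^2n\|\pi^{(K)}\|^2\le3\log2+C\beta^4n\|\pi^{(K)}\|^2,
\]
where $C$ does not depend on $\beta$. For small $\beta$, this forces $\|\pi^{(K)}\|\to0$ as $n\to\infty$. Hence $f(\beta)=\lim_n\min_{\Pi_n}\sP_n=0$.
\end{proof}

\subsection*{Dimension one}

\begin{proposition}\label{p.one}
Let $d=1$ and $\beta>0$. If $\pi\in\Pi$ vanishes on $[0,2m)$ for some $m\in(0,\frac12)$, then $\pi$ is not a minimizer.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $m$ and $\beta$. For large $r$, let $n=\lfloor r^{5/4}\rfloor$ and
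\[
\tilde\pi_s(k)=\max\Big(\pi_s(k),\tfrac12\one_{s\ge m}\one_{|k|\le1/r}\Big),\qquad D=\iint(\tilde\pi-\pi)\,\d\lambda\,\d s .
\]
Since $\hat U(0)>0$, we have $(Cr)^{-1}\le D\le Cr^{-1}$. Where $\tilde\pi>\pi$, we have $\tilde\pi+\pi\le1$. So the quadratic part of $\sP$ increases by at most $\beta^2D/2$. By \eqref{e.psi} with $\delta=1/n$,
\begin{equation}\label{e.one}
n\psi(\tilde\pi)\le\phi_n(\tilde\pi)+C\log n .
\end{equation}

Let $E=\{\max_i|x_i|\le r/4\}$. For $x,x'\in E$ and $|k|\le1/r$, we have $\cos(k(x_i-x_i'))\ge\frac78$. So \eqref{e.compare} and \eqref{e.psi} give
\[
\Psi(\sB_n|_E,c^{\tilde\pi})\le\phi_n(\pi)-\tfrac78\beta^2Dn\le n\psi(\pi)-\tfrac78\beta^2Dn .
\]
We cover $E^c$ by the events $\{x_i\in I\}$, where $i<n$ and $I$ ranges over a partition of $\{|z|>r/4\}$ into intervals of length $1/n$. By \eqref{e.compare}, \eqref{e.pin2} and the superadditivity of $\phi_n$,
\[
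\Psi(\sB_n|_{\{x_i\in I\}},c^{\tilde\pi})\le n\psi(\pi)+\beta^2Dn+C-\frac{\operatorname{dist}(0,I)^2}{2n}.
\]
Lemma~\ref{l.basic}(3) yields
\[
\Psi(\sB_n|_{E^c},c^{\tilde\pi})\le n\psi(\pi)+\beta^2Dn+C\log n-\frac{r^2}{Cn}.
\]
Now $r^2/n$ is of order $r^{3/4}$ and $Dn$ is of order $r^{1/4}$. So, for large $r$, the bound for $E^c$ is smaller than the bound for $E$. Using Lemma~\ref{l.basic}(3) once more, together with \eqref{e.one}, we get
\[
\sP(\tilde\pi)-\sP(\pi)\le-\tfrac38\beta^2D+Cn^{-1}\log n .
\]
This is negative for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.freeze}]
We have $f\le\sP(0)=0$, and $f$ is nonincreasing by \eqref{e.scale}. The same inequality shows that a nonzero minimizer at $\beta$ forces $f(\beta')<0$ for all $\beta'>\beta$. So $0$ is the only minimizer for $\beta<\beta_c$. It is not a minimizer for $\beta>\beta_c$. By \eqref{e.lift} and Proposition~\ref{p.chaos}, every minimizer satisfies
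\begin{equation}\label{e.zero}
\lim_{s\downarrow0}\|\pi_s\|=0 .
\end{equation}
This proves the first two assertions. Part (1) follows from Proposition~\ref{p.one} and \eqref{e.zero}.

For (2), Proposition~\ref{p.high} gives $\beta_c>0$. Next, take $\pi_s=\one_{s\ge m}$, for which $\phi_1(\pi)=-(1-m)\beta^2$. By \eqref{e.psi} with $n=1$, for all $m,\delta\in(0,1)$,
\begin{equation}\label{e.onestep}
\begin{split}
f(\beta)\le{}&-\frac{(1-m)\beta^2}2+2\sqrt d\,\beta^2\delta\int(1+|k|)\d\lambda\\
&+\frac{(1-m)d\log(1/\delta)+C_d\log(2/m)}m .
\end{split}
\end{equation}
With $m=\frac12$ and a small fixed $\delta$, this is negative for large $\beta$. So $\beta_c<\infty$.

For (3), let $\pi$ be a minimizer. We have $\|c\|_{L^{4/3}}^2\le\|c\|_{L^1}\|c\|_{L^2}$ and $\|\pi_s\|\le1$. So Lemma~\ref{l.crit} and \eqref{e.cbounds} give
\[
\|c_s^\pi\|_{L^{4/3}}+\|c_s^\pi\|_{L^\infty}\le C\beta^2\|\pi_s\|^{1/2},
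\]
where $C$ depends only on $U$. Let $c=(\eps_0/C)^4$. If $\|\pi_m\|^2<c\beta^{-8}$, then Proposition~\ref{p.weak} and \eqref{e.lift} show that $\|\pi_s\|=0$ for all $s<m$. Hence $\zeta((0,c\beta^{-8}))=0$. By \eqref{e.zero}, there is such an $m>0$, so $\zeta(\{0\})>0$.
\end{proof}

\section{Short contacts and the random energy model}\label{s.rem}

\begin{proof}[Proof of Theorem~\ref{t.rem}]
After rescaling, $\int(1+|k|)\d\lambda\le C/a$ and $\hat U(0)^2\le Ca^d$. Recall that $\beta^2=2b^2S$.

\textit{Upper bound.} For $b\le1$, we use $f\le0$. For $b>1$, we use \eqref{e.onestep} with $m=1/b$ and $\delta=a/S$. This gives $f(\beta)\le-(b-1)^2S+o(S)$.

\textit{Lower bound.} For $\pi\in\Pi$, let $q_s=\int\pi_s\d\lambda$ and
\[
\mathcal E(\pi)=\int_0^1\big(\|\pi_s\|^2-q_s^2+\min(q_s,1-q_s)^2\big)\d s\ge0 .
\]
We claim that, uniformly in $\pi$,
\begin{equation}\label{e.remlower}
\sP(\pi)\ge-(b-1)_+^2S+\frac{\beta^2}2\mathcal E(\pi)-o(S).
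\end{equation}
Fix $j\in\N$. At a cost $C\beta^2/j$, we may assume that $\pi\in\Pi_j$. Let $\mu$ be the uniform measure on $[0,1]^d$. Since $\gamma_n\ge C^{-n}\mu^{\otimes n}$, we have $\psi(\pi)\ge\Psi(\mu,c^\pi)-C$.

Draw $M=\lfloor a^{-d}/S\rfloor$ independent points from $\mu$. By concavity, $\Psi(\mu,c^\pi)$ is at least the expected value of $\Psi(\cdot,c^\pi)$ at their empirical measure. This value is always at least $-\beta^2$. Call two points $y,y'$ linked if $|c_s^\pi(y-y')|>\beta^2/j$ for some $s$. By \eqref{e.cbounds} and Chebyshev's inequality, two given points are linked with probability at most $Cj^3a^d$. So, with probability $1-o(1)$, there are $M'=\lceil M/2\rceil$ points no two of which are linked. Let $\mu'$ be the uniform measure on them. The empirical measure dominates $\mu'/2$. On the support of $\mu'$,
\[
\beta^2\one_{y=y'}-c_s^\pi(y-y')\ge\beta^2\big(\min(q_s,1-q_s)^2-q_s^2-j^{-1}\big).
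\]
By \eqref{e.compare}, with independent standard Gaussian variables $g_i$,
\[
\Psi(\mu',c^\pi)+\frac{\beta^2}2\int_0^1\|\pi_s\|^2\d s\ge\E\log\frac1{M'}\sum_{i\le M'}e^{\beta g_i-\beta^2/2}+\frac{\beta^2}2\big(\mathcal E(\pi)-j^{-1}\big).
\]
Since $\log M'\sim S$, the first term on the right is $-(b-1)_+^2S+o(S)$, by the formula for the random energy model \cite{derrida}. As $j$ is arbitrary, this proves \eqref{e.remlower}, and hence the convergence of $f(\beta)/S$.

\textit{Parisi measures.} For minimizers, \eqref{e.remlower} gives $\mathcal E(\pi)\to0$. So every limit point of the Parisi measures is supported on $\{0,1\}$. Let $w$ be its mass at $1$. Passing to the limit in \eqref{e.scale}, we get
\[
-(b'-1)_+^2\le-(b-1)_+^2+b^2\Big(\frac{b^2}{b'^2}-1\Big)w,\qquad b'>0 .
\]
Both sides are differentiable in $b'$ and they agree at $b'=b$. Comparing their derivatives there gives $w=(1-b^{-1})_+$.
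\end{proof}

\end{document}
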